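# ADMISSIBLE ERRORS IN INTERIOR POINT STEPS WITH ELEMENT-WISE RECOVERY FOR CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study primal-dual interior point methods in which the reduced system is solved approximately and the rest of the step is recovered element-wise, and we ask how much of the reduced step has to be correct. The problem is assumed strictly feasible and the starting point close to the central path. The problem may be degenerate and the errors may be adversarial. With $n$ complementary pairs, unit steps reduce the barrier parameter by a constant factor every $O(\sqrt n)$ iterations, provided that the error, divided componentwise by the iterate, is below an absolute constant in the 4-norm. For unit steps this condition is sharp up to the constant. We then show that the whole step can be discarded except for its largest scaled component. If the pairs are rescaled to have equal products, the resulting deterministic method needs $O(n\log^2 n)$ iterations per constant factor. In both methods, one final exact solve returns a feasible point. Both results fail for block-wise recovery.

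**Key words.** primal-dual interior point methods, inexact steps, element-wise recovery, greedy coordinate updates, convex quadratic programming.

## 1. Introduction

An Interior Point (IP) method usually computes its step in two stages. A reduced linear system gives one half of the step, and the other half is recovered from the equations that were eliminated. When the reduced system is solved inexactly, convergence analyses typically require a suitably scaled residual to vanish with the barrier parameter $\mu$ [1, 6, 12].

Morini and Simoncini [13] pointed out that the second stage matters. *Block-wise* recovery enforces the feasibility equations, while *element-wise* recovery enforces the linearized complementarity equations. Near a nondegenerate solution, their condition for a unit step to preserve positivity involves the basic part of the residual divided by $\mu$ in the first case, and only the residual itself in the second [13, Theorems 4.3 and 4.4]. The latter result extends the roundoff analysis in [17]. Their stopping criteria, however, have tolerances of order $\mu$ for both recoveries.

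This leaves a natural question. Under element-wise recovery, an error in one component of the reduced step affects only one complementary pair. How much of the reduced step, then, has to be correct along the whole path and without nondegeneracy? We give two answers, for strictly feasible problems with $n$ pairs and a starting point close to the central path.

The first concerns the standard method with unit steps. Let $\varepsilon$ be the error in the reduced step, divided componentwise by the iterate. The short-step complexity bound holds if $\|\varepsilon\|_4\le 1/16$ (Theorem 3.2). An error with $\|\varepsilon\|_4\ge\sqrt6$ can make the next unit step fail, even if all its entries are small (Theorem 4.1). The admissible error per component is therefore of exact order $n^{-1/4}$, independently of $\mu$.

The second answer is that only the largest scaled component of the step is needed. We keep that component, set the others to zero, recover element-wise, and rescale the pairs. The resulting method follows the central path in $O(n\log^2n)$ iterations per constant-factor reduction of $\mu$. It also tolerates errors of order $1/\log^3 n$ in every component (Theorem 5.4).

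The closest result on worst-case errors that we know is due to Gondzio [6]. He keeps the iterates feasible and obtains the $O(\sqrt n)$ bound from a 2-norm test on the complementarity residual; see also [4, 16]. Such a test forces $\|\varepsilon\|_2=O(1)$, hence errors of order $n^{-1/2}$ when they are evenly spread. Forward-error conditions for general inexact Newton methods go back to [18], and the role of the 4-norm of an exact IP step is well known [11]. From Permenter [14] we borrow two ideas: measuring an infeasible iterate by its distance to the central point, and keeping all complementarity products equal. His methods use the entire exact step.

The second result is related to Karmarkar's partial updating [7] and to robust and stochastic IP methods [2, 3, 9, 10]. These refresh the scaling matrix only in the coordinates that have moved enough, with a total number of refreshes comparable to ours. However, they add each step, or an unbiased random estimate of it, to an explicit or implicit iterate. In our method the discarded components are lost, there is no randomness, and the right-hand side is the ordinary Newton one. To our knowledge, no complexity bound was available for such a method. We do not improve the arithmetic complexity of quadratic programming.

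Section 2 describes the problem and gives two consequences of monotonicity. Section 3 analyzes unit steps and derives residual tests, and Section 4 proves sharpness. Section 5 treats steps with a single component. Section 6 deals with block-wise recovery, and Section 7 contains our conclusions.

**Notation.** The vector of all ones is $e$, and $V=\operatorname{diag}(v)$, $W=\operatorname{diag}(w)$. Products, quotients and elementary functions of vectors are taken componentwise. The $p$-norm is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. All operations other than the solution of the reduced system are assumed exact. Numerical constants have not been optimized.

## 2. Preliminaries

We consider the problem

$$\min\ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx-d=z,\quad x\ge0,\quad z\ge0,$$

where $H$ is symmetric positive semidefinite and $J$ may have no rows. Let $y$ and $s$ be the dual variables, and set

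$$v=(x,y),\qquad w=(s,z),\qquad M=\begin{bmatrix}H&-J^T\\ J&0\end{bmatrix},\qquad q=(c,-d).$$

With $n$ denoting the dimension of $v$, the optimality conditions are

$$w=Mv+q,\qquad vw=0,\qquad (v,w)\ge0. \tag{2.1}$$

A pair $(v,w)\ge0$ with $w=Mv+q$ is *feasible*, and $v^Tw$ is its duality gap. Our convergence results use only the following properties.

**ASSUMPTION 2.1.** *The matrix $M$ satisfies $\zeta^TM\zeta\ge0$ for all $\zeta\in\mathbb R^n$, and there is a feasible pair $(v,w)>0$.*

Under this assumption, for every $\mu>0$ there is a unique feasible pair $(v^\mu,w^\mu)$ with $v^\mu w^\mu=\mu e$. It depends continuously on $\mu$, it remains bounded as $\mu\to0$, and its limit points solve (2.1) [8].

As is usual for short-step methods, we start near one of these central points. Standard embeddings produce problems of the form (2.1) that satisfy Assumption 2.1 and for which such a start is available; see [8, 15].

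Given $(v,w)>0$ and a target $\mu>0$, the exact Newton step solves

$$M\Delta v-\Delta w=-\xi,\qquad w\,\Delta v+v\,\Delta w=\mu e-vw, \tag{2.2}$$

where $\xi=Mv+q-w$. Eliminating $\Delta w$ gives the reduced system

$$A\,\Delta v=\mu/v-w-\xi,\qquad A=M+V^{-1}W. \tag{2.3}$$

The matrix $A$ is nonsingular because its symmetric part is positive definite. We call $(\hat v,\hat w)=(v+\Delta v,w+\Delta w)$ the *Newton point*. It satisfies

$$\hat w=M\hat v+q,\qquad w\hat v+v\hat w=\mu e+vw. \tag{2.4}$$

Let $\Delta v^{in}$ be an approximate solution of (2.3). Its *scaled error* and its residual are

$$\varepsilon=(\Delta v^{in}-\Delta v)/v,\qquad r=A(\Delta v^{in}-\Delta v)=(MV+W)\varepsilon. \tag{2.5}$$

Block-wise recovery sets $\Delta w^{in}=M\Delta v^{in}+\xi$. Element-wise recovery sets

$$\Delta w^{in}=\mu/v-w-(w/v)\,\Delta v^{in}, \tag{2.6}$$

and a unit step then leads to

$$v+\Delta v^{in}=\hat v+v\varepsilon,\qquad w+\Delta w^{in}=\hat w-w\varepsilon. \tag{2.7}$$

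We use two elementary inequalities. The first is a form of the standard estimate for scaled Newton steps. For central points, the second is essentially [14, Lemma 2.2].

**LEMMA 2.1.** *Let Assumption 2.1 hold, let $(\hat v,\hat w)$ be the Newton point of $(v,w)>0$ with target $\mu$, and let $\tilde w=M\tilde v+q$. Then*

$$\big\|\sqrt{w/v}\,(\hat v-\tilde v)\big\|^2+\big\|\sqrt{v/w}\,(\hat w-\tilde w)\big\|^2\le\left\|\frac{\mu e+vw-w\tilde v-v\tilde w}{\sqrt{vw}}\right\|^2.$$

*Proof.* By (2.4), the vector on the right is the sum of the two vectors on the left. Their inner product is $(\hat v-\tilde v)^TM(\hat v-\tilde v)\ge0$. □

**LEMMA 2.2.** *Let Assumption 2.1 hold, and let $(v,w)$ and $(v',w')$ be positive feasible pairs. Set $\rho=\sqrt{vw}$ and $u=\frac12\log(v/w)$, and define $\rho'$ and $u'$ in the same way. Then*

$$\sum_i\rho_i\rho_i'(u_i-u_i')^2\le\|\rho-\rho'\|^2.$$

*Proof.* Since $v=\rho\exp(u)$ and $w=\rho\exp(-u)$,

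$$(v_i-v_i')(w_i-w_i')=(\rho_i-\rho_i')^2-2\rho_i\rho_i'\big(\cosh(u_i-u_i')-1\big).$$

The left-hand sides have a nonnegative sum, and $2(\cosh t-1)\ge t^2$. □

## 3. Unit steps with an inexact reduced step

The point (2.7) is in general infeasible, and its infeasibility need not decrease with $\mu$. We therefore replace the usual neighborhoods by the distance

$$D(v,w,\mu)=\max\big\{\|v/v^\mu-e\|_4,\ \|w/w^\mu-e\|_4\big\}.$$

The next lemma shows that a Newton step turns proximity in the 4-norm into proximity in the 2-norm.

**LEMMA 3.1.** *Let Assumption 2.1 hold and let $D=D(v,w,\mu)\le1/5$. Then*

$$\max\big\{\|\hat v/v^\mu-e\|,\ \|\hat w/w^\mu-e\|\big\}\le1.6\,D^2. \tag{3.1}$$

*With element-wise recovery,*

$$D(v+\Delta v^{in},w+\Delta w^{in},\mu)\le1.6\,D^2+1.2\,\|\varepsilon\|_4. \tag{3.2}$$

*Proof.* Let $a=v/v^\mu$, $b=w/w^\mu$, $\hat a=\hat v/v^\mu$ and $\hat b=\hat w/w^\mu$. Apply Lemma 2.1 with $(\tilde v,\tilde w)=(v^\mu,w^\mu)$ and divide by $\mu$. This gives

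$$\big\|\sqrt{b/a}\,(\hat a-e)\big\|^2+\big\|\sqrt{a/b}\,(\hat b-e)\big\|^2\le\left\|\frac{(a-e)(b-e)}{\sqrt{ab}}\right\|^2.$$

The entries of $a$ and $b$ lie in $[0.8,1.2]$, and the Cauchy–Schwarz inequality gives $\|(a-e)(b-e)\|\le D^2$. Both norms in (3.1) are thus at most $\sqrt{1.5}\,D^2/0.8\le1.6D^2$.

By (2.7), the ratios after the inexact step are $\hat a+a\varepsilon$ and $\hat b-b\varepsilon$. Since $\|\cdot\|_4\le\|\cdot\|$, (3.2) follows. □

Consider the iteration

$$(v^{k+1},w^{k+1})=(v^k,w^k)+(\Delta v^{in},\Delta w^{in}),\qquad \mu_{k+1}=\exp\Big(-\frac1{20\sqrt n}\Big)\mu_k. \tag{3.3}$$

Here the step is computed at $(v^k,w^k)$ with target $\mu_k$, has scaled error $\varepsilon^k$, and is recovered by (2.6).

**THEOREM 3.2.** *Let Assumption 2.1 hold, let $D(v^0,w^0,\mu_0)\le1/5$, and suppose that*

$$\|\varepsilon^k\|_4\le1/16\qquad\text{for all }k. \tag{3.4}$$

*Then the iterates (3.3) are positive and satisfy $D(v^k,w^k,\mu_k)\le1/5$. Their Newton points are positive and feasible, and*

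$$0.87\,\mu_ke\le\hat v^k\hat w^k\le1.14\,\mu_ke.$$

*In particular, for $0<\bar\mu<\mu_0$, a feasible pair with gap at most $1.14\,n\bar\mu$ is obtained after $\lceil20\sqrt n\log(\mu_0/\bar\mu)\rceil$ inexact steps and one exact step.*

*Proof.* Suppose that $D(v^k,w^k,\mu_k)\le1/5$. The right-hand side of (3.1) is at most $0.064$, which proves the claims on the Newton point. By (3.2) and (3.4),

$$D(v^{k+1},w^{k+1},\mu_k)\le0.064+0.075=0.139.$$

It remains to account for the change of target. Write $\mu=\mu_k$ and $\mu'=\mu_{k+1}=\exp(-2h)\mu$, where $h=1/(40\sqrt n)$. Applied to the two central points, Lemma 2.2 gives

$$\|u-u'\|\le2\sqrt n\sinh(h/2)\le1.01\,h\sqrt n.$$

Hence $\log(v^\mu/v^{\mu'})=he+u-u'$ has norm at most $2.01h\sqrt n\le0.0503$, and

$$\|v^\mu/v^{\mu'}-e\|_4\le\exp(0.0503)-1\le0.052.$$

The same bound holds for $w^\mu/w^{\mu'}$. Therefore

$$D(v^{k+1},w^{k+1},\mu_{k+1})\le0.139+1.139\cdot0.052<1/5,$$

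and the result follows by induction. □

*Remark 1.* The final exact solve can be replaced by a convergent sequence of crude ones. Keep $\mu$ fixed and require $\|\varepsilon\|_4\le\frac14\|\Delta v/v\|_4$. By (3.1), $\|\Delta v/v\|_4\le(D+1.6D^2)/0.8\le1.65D$. Then (3.2) shows that each step multiplies $D$ by at most $0.82$.

Condition (3.4) concerns the forward error. We next give conditions on the residual $r^k$ that imply it.

**COROLLARY 3.3.** *Theorem 3.2 remains valid if (3.4) is replaced by any one of the following conditions, imposed for all $k$.*

i) *$\|v^kr^k\|\le\mu_k/25$.*

ii) *$\|r^k\|\le\sqrt{\lambda\mu_k}/20$, provided that $\zeta^TM\zeta\ge\lambda\|\zeta\|^2$ for all $\zeta$ and some $\lambda>0$.*

iii) *$\|r^k\|\le\tau$, provided that (2.1) has a strictly complementary solution $(v^*,w^*)$ with $M_{BB}$ nonsingular, where $B=\{i:v_i^*>0\}$. Here $\tau>0$ is a sufficiently small constant, which depends on the problem and on $\mu_0$ but not on $k$.*

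*Proof.* It suffices to derive (3.4) at a point with $D(v,w,\mu)\le1/5$. At such a point $vw\ge0.64\mu e$.

Let $G=\lambda I+V^{-1}W$, with $\lambda=0$ in case i), and let $\zeta=v\varepsilon$. Then $\zeta^TG\zeta\le\zeta^TA\zeta=\zeta^Tr$. The Cauchy–Schwarz inequality gives

$$0.64\,\mu\|\varepsilon\|^2\le\zeta^TG\zeta\le r^TG^{-1}r.$$

The last quantity is at most $\|vr\|^2/(0.64\mu)$ in case i), and at most $\|r\|^2/\lambda$ in case ii). In both cases it is at most $\mu/400$, so $\|\varepsilon\|_4\le\|\varepsilon\|\le1/16$.

In case iii), let $N$ be the complement of $B$. By monotonicity every solution has $v_N=0$ and $w_B=0$, so the solution is unique. The set of pairs with $D(v,w,\mu)\le1/5$ for some $\mu\in(0,\mu_0]$ therefore has a compact closure. This closure consists of positive pairs and of pairs with the same zero pattern as $(v^*,w^*)$.

At a positive pair, $MV+W=AV$ is nonsingular. At a pair of the second kind, $MV+W$ is block triangular with nonsingular diagonal blocks $M_{BB}V_B$ and $W_N$. Thus $(MV+W)^{-1}$ is uniformly bounded, and (2.5) completes the proof. □

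Condition i) is the scaled residual criterion of [13], used here with element-wise recovery. Condition ii) applies, for instance, to problems with primal and dual quadratic regularization. Under the additional hypotheses in ii) and iii), the unscaled tolerance of order $\mu$ used in [13] can thus be raised to order $\sqrt\mu$ and to a constant, respectively. The infeasibility after a unit step equals $r^k$, which is why an accurate final phase is needed.

## 4. Sharpness of the 4-norm

A small error in every component is harmless for the positivity of the step in which it occurs. It can nevertheless ruin the next step, even if that step is exact.

**THEOREM 4.1.** *Let $\varepsilon\in\mathbb R^n$ be nonzero, with $\|\varepsilon\|_\infty\le1/2$ and $\varepsilon_n=0$. There is a linear program with $n-1$ variables and one constraint whose central point for $\mu=1$ is $(e,e)$, and which has the following property.*

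*Take a unit element-wise step from $(e,e)$ with target $1$ and scaled error $\varepsilon$. Then, for every target $\sigma\in(0,1]$, any steplength that preserves positivity along the next exact Newton step is smaller than $6/\|\varepsilon\|_4^2$.*

*Proof.* Let $H=0$, and let $J$ be the row vector with entries

$$J_j=-\varepsilon_j^2/\|\varepsilon\|_4^2,\qquad j<n,$$

so that $\|J\|=1$. Set $c=e+J^T$ and $d=Je-1$. Then $Me+q=e$, and $(e,e)$ is central. The first exact step is zero, so (2.7) gives the iterate $v=e+\varepsilon$, $w=e-\varepsilon$.

Write the next Newton point as $\hat v=e+\zeta$, $\hat w=e+M\zeta$. The second equation in (2.4) becomes

$$(1-\varepsilon_j)\zeta_j-(1+\varepsilon_j)J_j\zeta_n=\sigma-1-\varepsilon_j^2\quad(j<n),\qquad \zeta_n+\sum_{j<n}J_j\zeta_j=\sigma-1.$$

Eliminating $\zeta_1,\dots,\zeta_{n-1}$ yields

$$\Big(1+\sum_{j<n}J_j^2\,\frac{1+\varepsilon_j}{1-\varepsilon_j}\Big)\zeta_n=-(1-\sigma)-\sum_{j<n}\frac{\varepsilon_j^2\,(1-\sigma+\varepsilon_j^2)}{\|\varepsilon\|_4^2\,(1-\varepsilon_j)}.$$

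The coefficient on the left lies in $[1,4]$, and the right-hand side is at most $-\frac23\|\varepsilon\|_4^2$. Since $v_n=1$, we obtain $\Delta v_n=\zeta_n\le-\|\varepsilon\|_4^2/6$, and the claim follows. □

The linear program depends only on the magnitudes $|\varepsilon_j|$. Random signs in the error therefore do not save the unit step.

For $1\le p\le\infty$, let $\tau_p(n)$ be the supremum of the tolerances $\tau$ with the following property: on every problem of dimension $n$ satisfying Assumption 2.1, the iteration (3.3) started at $(v^{\mu_0},w^{\mu_0})$ stays positive whenever $\|\varepsilon^k\|_p\le\tau$ for all $k$.

**COROLLARY 4.2.** *For all $n$ and $p$,*

$$\tfrac1{16}\min\{1,n^{1/p-1/4}\}\le\tau_p(n)\le5\min\{1,n^{1/p-1/4}\}.$$

*Proof.* The lower bound follows from Theorem 3.2 and the inequality $\|\varepsilon\|_4\le\max\{1,n^{1/4-1/p}\}\|\varepsilon\|_p$.

A first error whose only nonzero entry is $-1$ destroys positivity, so $\tau_p(n)\le1$. This proves the upper bound when $p\le4$ or $n\le576$. Otherwise, use Theorem 4.1 with $\varepsilon_j=\sqrt6\,(n-1)^{-1/4}\le1/2$ for $j<n$. Then $\|\varepsilon\|_4^2=6$ and $\|\varepsilon\|_p=\sqrt6\,(n-1)^{1/p-1/4}\le5n^{1/p-1/4}$. □

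## 5. Steps with a single component

The failure in Theorem 4.1 comes from disturbing many pairs at once. We now consider the opposite extreme, in which one component of each step is used. Set

$$L=\lceil\log_2n\rceil+3,\qquad\delta=\frac1{40L^2},\qquad\eta=\frac\delta{20L},\qquad h=\frac\delta{1000\,n}. \tag{5.1}$$

**ALGORITHM 5.1.** Given $(v^0,w^0)>0$ with $v^0w^0=\mu_0e$, repeat for $k=0,1,\dots$

1. Compute an approximate solution $\Delta v^{in}$ of (2.3) at $(v^k,w^k)$ with target $\mu_k$, such that $\|\varepsilon^k\|_\infty\le\eta$.
2. Select an index $i_k$ that maximizes $|\Delta v_i^{in}|/v_i^k$, and set all other components of $\Delta v^{in}$ to zero.
3. Recover $\Delta w^{in}$ by (2.6) and take the unit step.
4. Set $\mu_{k+1}=\exp(-2h)\mu_k$. Multiply each pair $(v_i,w_i)$ by the positive scalar that makes its product equal to $\mu_{k+1}$, and call the result $(v^{k+1},w^{k+1})$.

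Since $v^kw^k=\mu_ke$, Step 3 changes only the pair $i_k$. Step 4 leaves the ratios $v_i/w_i$ unchanged. Consecutive matrices $A$ therefore differ in at most one diagonal entry.

Let $f^k=\Delta v/v^k$ be the scaled exact step, and let $g^k=f^k+\varepsilon^k$. The Newton point is

$$\hat v^k=v^k(e+f^k),\qquad\hat w^k=w^k(e-f^k). \tag{5.2}$$

When $\|f^k\|_\infty<1$, we define

$$\theta^k=\tfrac12\log(v^k/w^k),\qquad u^k=\tfrac12\log(\hat v^k/\hat w^k),\qquad\psi^k=u^k-\theta^k=\operatorname{artanh}f^k.$$

An iteration adds $\operatorname{artanh}g^k_{i_k}$ to $\theta^k_{i_k}$. In other words, it moves $\theta^k$ approximately onto $u^k$ in the coordinate where the two differ most.

The difficulty is that this correction also moves $u^k$, in all coordinates, and might create more discrepancies than it removes. We first bound the effect of one iteration.

**LEMMA 5.1.** *Let Assumption 2.1 hold. If $\|f^k\|_\infty\le\delta$, then iteration $k$ is well defined and $\|f^{k+1}\|_\infty\le1.1\,\delta$.*

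*Proof.* Let $\tilde g$ agree with $g^k$ in component $i_k$ and vanish elsewhere. Since $\|\tilde g\|_\infty\le2\delta$, Step 3 preserves positivity. Set $a=\hat v^k/v^{k+1}$ and $b=\hat w^k/w^{k+1}$. A direct computation gives

$$\frac{a+b}2=\exp(h)\,\frac{e-f^k\tilde g}{\sqrt{e-\tilde g^2}},\qquad\frac{a-b}2=\exp(h)\,\frac{f^k-\tilde g}{\sqrt{e-\tilde g^2}}.$$

The vector $\tilde g$ has at most one nonzero entry, and $|f^k_{i_k}-\tilde g_{i_k}|\le\eta$. Hence

$$\|2e-a-b\|\le4h\sqrt n+10\delta^2,\qquad\tfrac12\|a-b\|_\infty\le\exp(h)\,\delta.$$

Apply Lemma 2.1 at iteration $k+1$ with $(\tilde v,\tilde w)=(\hat v^k,\hat w^k)$, and divide by $\mu_{k+1}$. This gives

$$\|e+f^{k+1}-a\|^2+\|e-f^{k+1}-b\|^2\le\|2e-a-b\|^2.$$

The difference of the two vectors on the left is $2f^{k+1}-(a-b)$. Using $\delta\le1/360$ and $h\sqrt n\le\delta/1000$, we get

$$\|f^{k+1}\|_\infty\le\exp(h)\,\delta+(4h\sqrt n+10\delta^2)/\sqrt2\le1.1\,\delta.\qquad\square$$

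Adding up such one-step estimates would allow $t$ corrections to move the Newton point by an amount of order $\delta^2t$. Comparing the first and last Newton points directly gives $\delta^2\sqrt t$ instead.

**LEMMA 5.2.** *Let Assumption 2.1 hold. If $0\le t=l-k\le8n$ and $\|\psi^k\|_\infty,\|\psi^l\|_\infty\le2\delta$, then*

$$\|u^l-u^k\|\le3\delta^2\sqrt t+2ht\sqrt n.$$

*Proof.* Both Newton points are positive and feasible, and (5.2) gives $\sqrt{\hat v^k\hat w^k}=\sqrt{\mu_k}\operatorname{sech}\psi^k$. Apply Lemma 2.2, divide by $\sqrt{\mu_k\mu_l}$, and take square roots:

$$\begin{aligned}\operatorname{sech}(2\delta)\,\|u^l-u^k\|&\le\big\|\exp(ht/2)\operatorname{sech}\psi^k-\exp(-ht/2)\operatorname{sech}\psi^l\big\|\\&\le2\sqrt n\sinh(ht/2)+\|\operatorname{sech}\psi^k-\operatorname{sech}\psi^l\|.\end{aligned}$$

If $j\notin\{i_k,\dots,i_{l-1}\}$, then $\theta_j^l=\theta_j^k$. Since the derivative of $\operatorname{sech}$ is at most $2\delta$ in magnitude on $[-2\delta,2\delta]$,

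$$|\operatorname{sech}\psi_j^k-\operatorname{sech}\psi_j^l|\le2\delta\,|u_j^l-u_j^k|.$$

There are at most $t$ other indices, and for each of them the difference is at most $1-\operatorname{sech}(2\delta)\le2\delta^2$. Therefore

$$\big(\operatorname{sech}(2\delta)-2\delta\big)\|u^l-u^k\|\le2\sqrt n\sinh(ht/2)+2\delta^2\sqrt t.$$

The factor on the left exceeds $0.9$, and $2\sinh(ht/2)\le1.1ht$ because $ht\le1$. The claim follows. □

The next lemma does not involve optimization. It states that greedy corrections keep up with any sequence that moves as in Lemma 5.2. The proof combines a backward argument, in the spirit of the Dietz–Sleator analysis of greedy emptying [5], with the dyadic decomposition behind the Rademacher–Menshov inequality. Dyadic time scales are also used for lazy updating in [10].

**LEMMA 5.3.** *For $k=0,\dots,T$, let $u^k,\theta^k\in\mathbb R^n$, let $\psi^k=u^k-\theta^k$, and let $i_k$ be an index. Let $L$ be as in (5.1). Suppose that, for some $\alpha,\beta,\kappa\ge0$:*

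a) *$\|u^l-u^k\|\le\alpha\sqrt{l-k}+\beta(l-k)/\sqrt n$ whenever $0\le l-k\le8n$;*

b) *$|\psi^k_{i_k}|\ge\|\psi^k\|_\infty-\kappa$ for $k\le T$;*

c) *for $k<T$, the vectors $\theta^{k+1}$ and $\theta^k$ agree outside component $i_k$, and $|\theta^{k+1}_{i_k}-u^k_{i_k}|\le\kappa$.*

*Then*

$$\|\psi^T\|_\infty\le\|\psi^0\|_\infty+2\alpha L^2+90\beta+\kappa L. \tag{5.3}$$

*Proof.* For $k<0$ set $u^k=u^0$ and $\theta^k=\theta^0$, with no index selected. Condition a) remains valid. Let $P=L-2$, so that $2n\le2^P<4n$. For $0\le p\le P$ define

$$K_p=\{T-2^p+1,\dots,T\},\qquad t_p=T-2^{p+1},\qquad R_p=2\alpha(p+2)+7\beta\sqrt{2^{p+1}/n}.$$

The sequence $R_p$ is nondecreasing. Summing its arithmetic and geometric parts gives

$$\sum_{p<P}R_p+2R_P\le\alpha(P^2+7P+8)+90\beta\le2\alpha L^2+90\beta. \tag{5.4}$$

Fix $p$ such that $K_p$ contains no negative times. Call $k\in K_p$ a *repeat* if $i_k$ was also selected at some time in $[t_p,k-1]$. Let $k^-$ be the latest such time if $k$ is a repeat, and let $k^-=t_p$ otherwise. Set

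$$o_k=\max_{k^-\le l\le k}|u^l_{i_k}-u^k_{i_k}|.$$

*Step 1: the numbers $o_k$ are small on average.* We claim that

$$2^{-p}\sum_{k\in K_p}o_k^2\le R_p^2. \tag{5.5}$$

For $\nu=0,\dots,p+1$, divide $[t_p,T]$ into $2^{p+1-\nu}$ blocks of length $2^\nu$. Let $E_\nu$ be the sum of the squared norms of the increments of $u$ over these blocks. By a),

$$\sqrt{2E_\nu}\le2\cdot2^{p/2}\big(\alpha+\beta\sqrt{2^\nu/n}\big).$$

For each $k\in K_p$, choose a time $l$ that attains the maximum in $o_k$. The interval $[l,k]$ is a union of nonoverlapping blocks, with at most two of each length. Let $o_{k,\nu}$ be the sum of the absolute increments of component $i_k$ over those of length $2^\nu$. Then $o_k\le\sum_\nu o_{k,\nu}$.

If two times have the same selected index, their intervals $[k^-,k]$ do not overlap. No combination of a component and a block is therefore used twice, and $\sum_ko_{k,\nu}^2\le2E_\nu$. The triangle inequality now gives

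$$\Big(\sum_{k\in K_p}o_k^2\Big)^{1/2}\le\sum_{\nu=0}^{p+1}\sqrt{2E_\nu}\le2^{p/2}R_p,$$

which is (5.5).

*Step 2: the two kinds of times.* If $k$ is a repeat, then c) gives $|\theta^k_{i_k}-u^{k^-}_{i_k}|\le\kappa$. Together with b), this yields

$$\|\psi^k\|_\infty\le o_k+2\kappa. \tag{5.6}$$

If $k$ is not a repeat, then component $i_k$ of $\theta$ is constant on $[t_p,k]$. By b),

$$\|\psi^l\|_\infty\ge\|\psi^k\|_\infty-\kappa-o_k\qquad\text{for }t_p\le l\le k. \tag{5.7}$$

*Step 3: a large discrepancy propagates backward.* Suppose that (5.3) is false, and set

$$Y_p=\|\psi^T\|_\infty-\sum_{j<p}(\kappa+R_j).$$

By (5.4),

$$Y_p>\|\psi^0\|_\infty+2\kappa+2R_P\qquad\text{for }0\le p\le P. \tag{5.8}$$

We show by induction that $\|\psi^k\|_\infty\ge Y_p$ for all $k\in K_p$. In view of (5.8), this statement also implies that $K_p$ contains only positive times, so that Steps 1 and 2 apply to it.

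The case $p=0$ is trivial. Assume the statement for some $p<P$. By (5.5) there is $k\in K_p$ with $o_k\le R_p$. By (5.6) and (5.8), this time is not a repeat. Hence (5.7) gives $\|\psi^l\|_\infty\ge Y_{p+1}$ on $[t_p,k]$. Since $K_{p+1}\subset[t_p,k]\cup K_p$, the induction is complete.

Finally, take $p=P$. At most $n$ of the $2^P\ge2n$ times in $K_P$ are not repeats. By (5.6) and (5.8), at least half of the times in $K_P$ therefore satisfy $o_k>2R_P$. This contradicts (5.5). □

We can now state the main result of this section.

**THEOREM 5.4.** *Let Assumption 2.1 hold. Suppose that $(v^0,w^0)>0$, $v^0w^0=\mu_0e$ and $\|f^0\|_\infty\le\delta/2$; the central point for $\mu_0$ satisfies these conditions. Then, for any errors allowed in Step 1, Algorithm 5.1 is well defined and $\|f^k\|_\infty\le\delta$ for all $k$. Every Newton point is positive and feasible, and*

$$(1-\delta^2)\mu_ke\le\hat v^k\hat w^k\le\mu_ke.$$

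*In particular, for $0<\bar\mu<\mu_0$, a feasible pair with gap at most $n\bar\mu$ is obtained after*

$$\big\lceil20000\,nL^2\log(\mu_0/\bar\mu)\big\rceil$$

*single-component steps and one exact Newton step.*

*Proof.* We prove by induction that $\|\psi^k\|_\infty\le\delta$, which implies $\|f^k\|_\infty\le\delta$. Initially $\|\psi^0\|_\infty\le0.51\delta$.

Suppose that the bound holds for all $k<T$. By Lemma 5.1, the iterate with index $T$ is well defined and $\|\psi^T\|_\infty\le2\delta$. Lemma 5.2 then gives condition a) of Lemma 5.3 with $\alpha=3\delta^2$ and $\beta=2hn$.

The selection rule gives $|f^k_{i_k}|\ge\|f^k\|_\infty-2\eta$. Moreover,

$$\theta^{k+1}_{i_k}-u^k_{i_k}=\operatorname{artanh}g^k_{i_k}-\operatorname{artanh}f^k_{i_k}.$$

The derivative of $\operatorname{artanh}$ is at most $1.01$ on $[-3\delta,3\delta]$, so b) and c) hold with $\kappa=3\eta$. By (5.3) and (5.1),

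$$\|\psi^T\|_\infty\le0.51\delta+6\delta^2L^2+180hn+3\eta L=(0.51+0.15+0.18+0.15)\,\delta<\delta.$$

This completes the induction. The remaining claims follow from (2.4), (5.2) and $\mu_k=\exp(-2hk)\mu_0$. □

*Remark 2.* Up to the factor $L^2$, the iteration count cannot be improved by a method of this form that maintains $\|f^k\|_\infty\le1/2$. Take $M=0$ and $q=e$. Then $\hat w^k=e$, so every entry of $w^k$ lies in $[2/3,2]$. An entry that is not selected decreases in proportion to $\sqrt{\mu_k}$. Each of the $n$ indices must therefore be selected whenever $\mu$ falls by a factor larger than $9$.

*Remark 3.* Theorem 5.4 bounds the number of components that are used, and not the work needed to find them. If $A^{-1}$ is maintained by rank-one updates, an iteration costs $O(n^2)$ operations. The total is then within a factor $O(L^2)$ of the classical partial-updating bound [15].

## 6. Comparison with block-wise recovery

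We finally show that both convergence results depend on the recovery (2.6).

For Theorem 3.2, take $n=1$, $M=1$ and $q=-1$. The central point has $v^\mu>1$ and $w^\mu<\mu$. At this point, a unit block-wise step with target $\mu$ and scaled error $\varepsilon=-\mu$ produces $w=w^\mu-\mu v^\mu<0$. No tolerance independent of $\mu$ is therefore possible, in agreement with [13, Theorem 4.3].

For Theorem 5.4, note that block-wise steps from a feasible point preserve the equation $w=Mv+q$. Algorithm 5.1 multiplies $v$ by a scalar and modifies one of its components. The next result shows that no feasible method making such moves has an iteration bound depending only on $n$ and on the reduction of the gap.

**PROPOSITION 6.1.** *Let $0<\lambda\le1/300$. There is a strictly convex quadratic program with $n=3$, and a central point $(v^0,w^0)$ of it, with the following property. Let $(v^k,w^k)$ be any feasible sequence in which $v^{k+1}$ agrees with a scalar multiple of $v^k$ in at least two components. Then*

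$$(v^k)^Tw^k\ge\tfrac1{12}(v^0)^Tw^0\qquad\text{for all }k\le\frac1{400\lambda}.$$

*Proof.* Let $M=H=I-\frac{1-\lambda}3ee^T$, $v^*=(1,2,3)$ and $q=-Mv^*$. For a feasible pair, let $m$ be the mean of the entries of $v-v^*$. Then

$$v_j=j+(1-\lambda)m+w_j,\qquad e^Tw=3\lambda m.$$

Hence $m\ge0$, $0\le w_j\le3\lambda m$ and $v_j\ge1$, so the gap is at least $3\lambda m$. If $m\le2$, we also have $v_j\le6$ and $|v_j-v_l|\ge1/2$ for $j\ne l$, and the gap is at most $18\lambda m$. By these bounds and continuity, some central point has $m=1$. We take it as $(v^0,w^0)$.

Consider a move from a point with $m\le2$, and denote the changes by $\Delta m$ and $\Delta w$. If components $j$ and $l$ are multiplied by the same scalar, then

$$\big((1-\lambda)\Delta m+\Delta w_j\big)v_l=\big((1-\lambda)\Delta m+\Delta w_l\big)v_j.$$

Since $\|\Delta w\|_\infty\le3\lambda(2+|\Delta m|)$, it follows that

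$$\tfrac12(1-\lambda)|\Delta m|\le36\lambda\,(2+|\Delta m|),$$

and so $|\Delta m|\le200\lambda$. Thus $m$ stays in $[1/2,3/2]$ for $k\le1/(400\lambda)$. During these iterations the gap is at least $3\lambda/2$, while the initial gap is at most $18\lambda$. □

## 7. Conclusions

We have examined how much of the reduced step an IP method needs when the remaining part is recovered element-wise, for strictly feasible problems and a start near the central path. For unit steps, the worst-case tolerance is governed by the 4-norm of the scaled forward error, and it does not shrink with $\mu$. If the pairs are rescaled and one is corrected at a time, the largest scaled component of each step suffices, with an iteration count nearly linear in $n$. In both methods the iterates may remain infeasible while their Newton points are feasible and well centered. We do not know whether the logarithmic factors in Theorem 5.4 are necessary, or whether a cyclic choice of the index admits a similar bound.
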